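# On the Optimal Sample Complexity of Model Reprogramming: A Label-Coloring Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A reprogrammed classifier composes a learned input transformation, a frozen source classifier, and a learned relabeling of the source labels. Ye, Chen and Liu bounded its estimation error by two growth functions and proved tightness on one finite binary family. We ask ① which measure of the input stage makes such a bound tight for *every* source, and ② what an additive prompt costs in terms of the source architecture.

For ①, we color the source labels with two colors and let $D_{\mathcal R}$ be the largest VC dimension that results. With $D_{\mathcal H}$ the graph dimension of the relabelings on reached labels, empirical risk minimization needs $O((D_{\mathcal R}+D_{\mathcal H}+\log(1/\delta))/\varepsilon^2)$ samples. There is no further logarithm in the sample size or in either number of labels. For every source and every class of input transformations, no learner does better when relabeling is unrestricted.

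For ②, we show that the worst case of $D_{\mathcal R}$ over frozen ReLU networks with widths $q_1,\dots,q_L$ and $K_{\rm S}$ labels is $\Theta(\bar p\log(K_{\rm S}q_1\cdots q_L))$, where $\bar p$ is the effective prompt dimension. This determines the minimax sample complexity of additive reprogramming up to universal constants.

## 1 Introduction

A pretrained classifier that cannot be modified can still serve a new task if one changes what goes in and reinterprets what comes out. This is *model reprogramming* (MR) [2]. In its hard-label form, the learner picks an input transformation $g\in\mathcal G$ and an output mapping $h\in\mathcal H$, and predicts with $h\circ f_{\rm S}\circ g$ for a frozen source $f_{\rm S}$. The main theorem of Ye, Chen and Liu [1, Theorem 1] states that, with probability at least $1-\delta$ over $n$ samples, $\eta$-approximate empirical risk minimization (ERM) has estimation error at most

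$$\eta+4\sqrt6\,\sqrt{\frac{\log\Pi_{\mathcal R}(2n)+\log\Pi_{\mathcal H\mid\mathcal R}(2n)+\log(1/\delta)}{n}}.\tag{1}$$

Here $\Pi_{\mathcal R}$ counts the source-label patterns that $\mathcal G$ can reach, and $\Pi_{\mathcal H\mid\mathcal R}$ counts their relabelings.

**Gap.** Bound (1) is shown to be tight only on a specially built finite family [1, Theorem 3]. Its growth functions increase with $n$, and they distinguish patterns that differ only in the names of labels. For a $p$-parameter additive prompt on a depth-$L$ ReLU source, [1] proves $\log\Pi_{\mathcal R}(m)=O(p(L+1)\log m)$ and gives no lower bound.

General tools close part of this gap. Chaining [3] replaces the two growth terms by the largest $m_*$ with $\Pi_{\mathcal R}(m_*)\Pi_{\mathcal H\mid\mathcal R}(m_*)\ge2^{m_*}$, but $m_*$ can still be too large by a factor logarithmic in the numbers of labels (Example 1). Writing the $K_{\rm S}$ source labels in binary and applying the composition bound of Alon et al. [4] costs a factor $\log K_{\rm S}\log\log K_{\rm S}$. Layerwise counting for ReLU networks [5, 6] leaves an extra term $pL\log L$. A $\log L$ gap of the same kind separates the upper and lower bounds of [6] for trainable networks and of [7] for hard-attention Transformers. The recent near-optimal multiclass rates [8, 9] use dimensions of the whole class and do not relate them to its stages. Two questions remain:

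① Which measure of the input stage makes a factorized bound tight for every frozen source?

② How many samples does an additive prompt require, given the source architecture?

**Answer to ①.** The measure is the *reachability dimension* $D_{\mathcal R}$, the largest VC dimension of the input stage followed by one fixed two-coloring of the source labels. We prove that the graph dimension of the whole wrapper class is $O(D_{\mathcal R}+D_{\mathcal H})$, whatever the numbers of labels (Proposition 1). The resulting bound (Theorem 1) has the same hypotheses as (1) and implies it up to a constant factor. It has a matching lower bound for every pair $(f_{\rm S},\mathcal G)$ (Theorem 3).

**Answer to ②.** For piecewise-affine sources, it suffices to count activation patterns on as many inputs as the prompt has parameters (Proposition 3). This lowers the exponent of $m$ in the growth bound from $p(L+1)$ to at most $p$, and yields explicit bounds on $D_{\mathcal R}$ (Theorem 2). These bounds are attained for affine sources, and for every ReLU architecture with widths at least 8 and prompt rank at least 4 (Theorem 4).

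**Contribution.** The two results remove the logarithmic slack from the estimation bounds of [1] and extend their tightness from one example to all sources. The cell count also covers frozen ReLU ConvNets and ReLU sources that expose logits, two cases left open in [1].

## 2 Hard-Label Wrappers and Their Dimensions

Section 2.1 recalls the model of [1], and Section 2.2 defines our two complexity measures. The letters $c,C,c_0$ denote positive universal constants, and $\asymp$ means equality up to such constants. Appendix A lists the classical results we use.

### 2.1 The learning problem

Fix a source $f_{\rm S}:\mathcal X_{\rm S}\to[K_{\rm S}]$, a nonempty class $\mathcal G$ of maps $\mathcal X_{\rm T}\to\mathcal X_{\rm S}$, and a nonempty class of *heads* $\mathcal H\subseteq[K_{\rm T}]^{[K_{\rm S}]}$, where $K_{\rm S},K_{\rm T}\ge2$. Put

$$\mathcal R=\{f_{\rm S}\circ g:g\in\mathcal G\},\qquad \mathcal F_{\rm MR}=\{h\circ r:h\in\mathcal H,\ r\in\mathcal R\}.$$

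As in [1], all maps are measurable and all classes are pointwise measurable. Under a distribution $P_{\rm T}$ on $\mathcal X_{\rm T}\times[K_{\rm T}]$, the *estimation error* of $f$ is

$$\mathcal E^{\rm est}(f)=P_{\rm T}(f(X)\ne Y)-\inf_{f'\in\mathcal F_{\rm MR}}P_{\rm T}(f'(X)\ne Y).$$

An *$\eta$-approximate ERM* is a member of $\mathcal F_{\rm MR}$ whose error on an i.i.d. sample is within $\eta$ of the minimum.

Let $n_{\rm ERM}(\varepsilon,\delta)$ be the least sample size from which on, for every $P_{\rm T}$ and $\eta$, every $\eta$-approximate ERM has $\mathcal E^{\rm est}\le\eta+\varepsilon$ with probability at least $1-\delta$. Let $n_{\rm opt}(\varepsilon,\delta)$ be the least sample size at which some learner, possibly improper, achieves $\mathcal E^{\rm est}\le\varepsilon$ with that probability for every $P_{\rm T}$. Then $n_{\rm opt}\le n_{\rm ERM}$.

### 2.2 Reachability and relabeling dimensions

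A class *graph-shatters* labeled points $(x_i,y_i)_{i\le m}$ if every subset of $[m]$ equals $\{i:f(x_i)=y_i\}$ for some member $f$. The largest such $m$ is the *graph dimension* $\operatorname{Gdim}$ [10, 11]. It is the VC dimension of the 0–1 loss class, and it equals $\operatorname{VCdim}$ for binary classes.

**Definition 1.** A *coloring* is a map $\chi:[K_{\rm S}]\to\{\pm1\}$. The *reachability dimension*, the *conditional relabeling dimension* and the *reachable alphabet size* are

$$D_{\mathcal R}=\max_\chi\operatorname{VCdim}(\chi\circ\mathcal R),\qquad D_{\mathcal H}=\max_{r\in\mathcal R}\operatorname{Gdim}(\mathcal H\circ r),\qquad t_{\mathcal R}=\max_{r\in\mathcal R}|r(\mathcal X_{\rm T})|.$$

Thus $D_{\mathcal R}$ depends only on $(f_{\rm S},\mathcal G)$. It is a uniform $\Psi$-dimension in the terminology of Ben-David et al. [10].

**Remark 1.** Points graph-shattered by $\mathcal H\circ r$ have distinct source labels. Indeed, if $r(x_i)=r(x_j)$, then being correct on both forces $y_i=y_j$, and no head is correct on exactly one. Hence $D_{\mathcal H}\le\min\{t_{\mathcal R},\operatorname{Gdim}(\mathcal H)\}$. If $\mathcal H$ has Natarajan dimension $d_{\mathcal H}$, then $\operatorname{Gdim}(\mathcal H)\le Cd_{\mathcal H}\log K_{\rm T}$ [10].

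## 3 Dimension-Factorized PAC Bound

This section proves the upper bound for question ①. Section 3.1 states a composition inequality, Section 3.2 turns it into an estimation bound, and Section 3.3 compares the result with (1). The proofs are in Appendix B.

### 3.1 Coloring before relabeling

**Proposition 1 (Composition inequality).** For every $f_{\rm S}$, $\mathcal G$ and $\mathcal H$,

$$\operatorname{Gdim}(\mathcal F_{\rm MR})\le\max\{1500\,D_{\mathcal R},\ 50\,D_{\mathcal H}\}.$$

Counting reachable patterns cannot prove this, since there may be $K_{\rm S}$ of them on a single point. We instead call two patterns close if only a few *labels* have different preimages under them, even if many *points* change label. A random coloring shows that a few centers approximate all reachable patterns in this sense. On the unchanged labels, the head acts as it does on a center. On the few changed labels, a second random coloring imitates the head with probability that is not too small. Random label partitions were used in [12] for a different purpose, to bound approximation errors from below.

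### 3.2 Agnostic-PAC estimation bound

**Theorem 1 (Dimension-factorized bound).** For every $f_{\rm S}$, $\mathcal G$, $\mathcal H$ and $P_{\rm T}$, and all $n\ge1$, $\delta\in(0,1)$ and $\eta\ge0$, with probability at least $1-\delta$ every $\eta$-approximate ERM $\widehat f$ satisfies

$$\mathcal E^{\rm est}(\widehat f)\le\eta+C\sqrt{\frac{D_{\mathcal R}+D_{\mathcal H}+\log(1/\delta)}{n}}.\tag{2}$$

In particular, $n_{\rm ERM}(\varepsilon,\delta)=O\big((D_{\mathcal R}+D_{\mathcal H}+\log(1/\delta))/\varepsilon^2\big)$ for $\varepsilon,\delta\le1/2$.

Each dimension in (2) describes a problem in which only one stage is learned. Up to a constant, joint learning costs no more than learning $g$ under the hardest fixed binary head, plus the ERM bound for learning $h$ under the hardest fixed $g$.

### 3.3 Why colorings matter

In [1], $\Pi_{\mathcal R}(m)$ is the largest number of patterns of $\mathcal R$ on $m$ points, and $\Pi_{\mathcal H\mid\mathcal R}(m)$ is the largest number of patterns of a class $\mathcal H\circ r$ on $m$ points. Both are nondecreasing, and $k$ shattered points carry at least $2^k$ patterns. This gives the following comparison.

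**Proposition 2.** For every $m$, we have $\min\{D_{\mathcal R},m\}\le\log_2\Pi_{\mathcal R}(m)$ and $\min\{D_{\mathcal H},m\}\le\log_2\Pi_{\mathcal H\mid\mathcal R}(m)$. In particular, $\max\{D_{\mathcal R},D_{\mathcal H}\}\le m_*$.

Bound (1) exceeds one if either dimension exceeds $2n$. So Theorem 1 implies both (1) and its chained version, up to constants. The gain is unbounded.

**Example 1 (Growth functions count label names).** Let $\mathcal X_{\rm T}=[D]$, let $f_{\rm S}$ be the identity on $[K_{\rm S}]$ with $K_{\rm S}\ge D$, and let $\mathcal G$ and $\mathcal H$ contain all maps. For $m\ge D$ the two growth functions are $K_{\rm S}^D$ and $K_{\rm T}^D$. Hence $m_*=\lfloor D\log_2(K_{\rm S}K_{\rm T})\rfloor$, whereas $D_{\mathcal R}=D_{\mathcal H}=D$.

**Example 2 (Colorings from $\mathcal H$ do not suffice).** Let $\mathcal X_{\rm T}=[m]$, and let $f_{\rm S}$ be the identity on pairs $(S,b)$ with $S\subseteq[m]$ and $b\in\{0,1\}$. Take $g_S(x)=(S,\mathbf 1\{x\in S\})$ and $h_S(S',b)=b\,\mathbf 1\{S'=S\}$. Freezing either stage leaves at most two predictors, yet $\mathcal F_{\rm MR}$ shatters $[m]$. The maximum defining $D_{\mathcal R}$ therefore cannot be restricted to $\mathcal H$.

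## 4 Sharp PAC Rates for Additive Input Transformations

We now bound $D_{\mathcal R}$ for $g_\theta(x)=x+M\theta$, where $\mathcal X_{\rm T}\subseteq\mathbb R^d=\mathcal X_{\rm S}$, $\theta\in\Theta\subseteq\mathbb R^p$, and $M\ne0$ is fixed. The source returns the smallest maximizer of a score map $s_{\rm S}:\mathbb R^d\to\mathbb R^{K_{\rm S}}$. The proofs are in Appendix C.

### 4.1 Convex cells and localization

**Condition 1 (Convex cells in dimension $k$).** We have $\mathcal R\subseteq\{r_\tau:\tau\in\mathbb R^k\}$ with $k\ge1$. For each $x$, the space $\mathbb R^k$ is partitioned into finitely many convex cells, on each of which $\tau\mapsto r_\tau(x)$ is constant.

Let $\operatorname{Cell}(m)$ be the supremum, over $m$ inputs, of the number of nonempty cells in the common refinement of their partitions.

**Proposition 3 (Localization to $k$ inputs).** Under Condition 1, for all $m\ge k$,

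$$\Pi_{\mathcal R}(m)\le\operatorname{Cell}(m)\le\binom mk\operatorname{Cell}(k),\qquad D_{\mathcal R}\le4k+2\log_2\operatorname{Cell}(k).$$

The cell inequality is an analogue of Weibel's bound for Minkowski sums [13, Corollary 2], and Karpinski and Macintyre [14] also reduce to as many inputs as there are parameters. Our proof uses the lexicographic-minimum device from the fractional Helly theorem [15, Section 8.1]. The gain for MR comes from localizing *before* counting layer by layer, so that $m$ enters once and not once per layer.

### 4.2 Affine and ReLU sources

**Theorem 2 (Explicit reachability dimensions).**

(a) Let $s_{\rm S}$ be a feedforward ReLU network with $L\ge1$ hidden layers of widths $q_1,\dots,q_L\ge2$, and put $\bar p=\min\{\operatorname{rank}M,q_1\}$. Then, for $m\ge\bar p$,

$$\Pi_{\mathcal R}(m)\le\Big(\frac{em}{\bar p}\cdot eK_{\rm S}^2\prod_{\ell=1}^L(eq_\ell)\Big)^{\bar p},\qquad D_{\mathcal R}\le C\,\bar p\log(K_{\rm S}q_1\cdots q_L).$$

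(b) Let $s_{\rm S}$ be affine, and put $\bar p=\min\{\operatorname{rank}M,K_{\rm S}\}$. Then $D_{\mathcal R}\le C\,\bar p\log(2K_{\rm S}/\bar p)$.

Substituting these bounds into (2) sharpens Theorem 2 and Corollaries 3–4 of [1] for these sources.

**Remark 2 (ConvNets).** Suppose the scores are computed in $L$ rounds, and round $\ell$ makes $q_\ell$ sign tests. Suppose also that each tested quantity, and each final score, is affine in the input once the outcomes of earlier rounds are fixed. The proof of (a) then applies unchanged with $\bar p=\operatorname{rank}M$. This includes ReLU ConvNets with residual connections and max or average pooling.

**Extension to logit-exposing MR.** Let $\mathcal F_{\rm score}$ consist of the maps $x\mapsto\min\arg\max_y(Ws_{\rm S}(x+M\theta))_y$, where both $\theta$ and $W\in\mathbb R^{K_{\rm T}\times K_{\rm S}}$ are learned.

**Proposition 4.** In the setting of Theorem 2(a),

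$$\operatorname{Gdim}(\mathcal F_{\rm score})\le C\big(\bar p\log(q_1\cdots q_L)+(\bar p+K_{\rm S}K_{\rm T})\log K_{\rm T}\big).$$

Hence (2) holds for approximate ERM over $\mathcal F_{\rm score}$, with this bound in place of $D_{\mathcal R}+D_{\mathcal H}$. No norm bound or held-out sample is needed.

## 5 Matching Lower Bounds for Every Source and Every Architecture

We complete the answers to ① and ② with lower bounds that hold for all learners. Throughout this section, $\varepsilon,\delta\le c_0$. The proofs are in Appendix D.

### 5.1 Every frozen source

**Theorem 3 (Tightness for every source).** Fix any $f_{\rm S}$, $\mathcal G$ and $K_{\rm T}\ge2$.

(a) For the unrestricted head class $\mathcal H=[K_{\rm T}]^{[K_{\rm S}]}$,

$$n_{\rm opt}(\varepsilon,\delta)\asymp n_{\rm ERM}(\varepsilon,\delta)\asymp\frac{D_{\mathcal R}+t_{\mathcal R}+\log(1/\delta)}{\varepsilon^2}.$$

(b) For every integer $1\le k\le t_{\mathcal R}$, there is a head class with $D_{\mathcal H}=k$ for which the same formula holds with $k$ in place of $t_{\mathcal R}$.

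(c) At least half of all colorings satisfy $\operatorname{VCdim}(\chi\circ\mathcal R)\ge D_{\mathcal R}/10$.

By Remark 1, part (b) covers every possible positive value of $D_{\mathcal H}$. So there is no source for which $D_{\mathcal R}$ can be replaced in (2) by an input-side quantity of smaller order. Part (c) shows that this cost is not caused by a rare head.

### 5.2 Every source architecture

**Theorem 4 (Tightness for additive prompts).** Suppose that $\mathcal X_{\rm T}$ and $\Theta$ have nonempty interior, and define $\bar p$ as in Theorem 2.

(a) Let $\operatorname{rank}M\ge4$, $L\ge1$ and $q_1,\dots,q_L\ge8$. For every nonconstant coloring $\chi$, some ReLU source with these widths satisfies $\operatorname{VCdim}(\chi\circ\mathcal R)\ge c\,\bar p\log(K_{\rm S}q_1\cdots q_L)$.

(b) For every $M\ne0$, some affine source satisfies $D_{\mathcal R}\ge c\,\bar p\log(2K_{\rm S}/\bar p)$.

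The constructions adapt bit extraction [5, 6] to parameters that enter only by translating the input. The parabolic lookup scores also appear in [7]. The construction for a narrow first layer is related to the bound for $k$-fold unions in [16].

**Corollary 1 (Minimax sample complexity of additive MR).** In the setting of Theorem 4(a), let $K_{\rm T}=2$, and let $\mathcal H$ be any head class containing a nonconstant map. With suprema taken over the weights of the source,

$$\sup n_{\rm opt}(\varepsilon,\delta)\asymp\sup n_{\rm ERM}(\varepsilon,\delta)\asymp\frac{\bar p\log(K_{\rm S}q_1\cdots q_L)+\operatorname{VCdim}(\mathcal H)+\log(1/\delta)}{\varepsilon^2}.$$

For the unrestricted head class and any $K_{\rm T}\ge2$, the same holds with $K_{\rm S}$ in place of $\operatorname{VCdim}(\mathcal H)$.

## 6 On the Consequences for Wrapper Design

**Input-side cost.** At width $q$, each effective prompt parameter can carry order $L\log q$ bits. The linear dependence on depth in [1] is therefore real, although no source weight is trained.

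**Output-side cost.** With unrestricted heads, the sample complexity does not depend on $K_{\rm T}$ beyond a constant factor. For binary targets, Proposition 1 can also be inserted into the small-error bound of Mathiasen, Qian and Zhivotovskiy [17], which is stated in terms of the VC dimension.

**Limitations and outlook.** The constants are not optimized. A particular restricted head class may be easier than (2) predicts, for instance if all its maps are constant. Theorem 4 concerns worst-case weights, and a given pretrained network may have much smaller $D_{\mathcal R}$. Theorem 1 applies to softmax Transformers, but we have no explicit bound on their $D_{\mathcal R}$. Fully trainable networks do not have convex cells, so the gap in [6] is not settled here. We do not study the approximation error.

**Summary.** The estimation error of hard-label MR is controlled by the sum of two single-stage dimensions (Theorem 1), and this bound is attained for every source (Theorem 3). For additive prompts on affine and ReLU sources, the worst case of the input-side dimension is determined up to constants (Theorems 2 and 4).

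## Appendix A: Notation and Classical Results

Write $\binom m{\le v}=\sum_{0\le j\le v}\binom mj$ and $\sigma(t)=\max\{t,0\}$, and let $\operatorname{Ent}$ be the binary entropy in bits. Besides Helly's theorem, we use the following facts.

**F1 (Sauer–Shelah [18]).** A binary class of VC dimension at most $v$ has at most $\binom m{\le v}$ patterns on $m$ points. Also, $\binom m{\le v}\le(em/v)^v$ for $1\le v\le m$, and $\binom m{\le\alpha m}\le2^{m\operatorname{Ent}(\alpha)}$ for $\alpha\le1/2$.

**F2 (Uniform convergence [3]).** For a $\{0,1\}$-valued class of VC dimension $v\ge1$, with probability at least $1-\delta$ all empirical means are within $C\sqrt{(v+\log(1/\delta))/n}$ of their expectations.

**F3 (Agnostic lower bound [11], [18, Chapters 28–29]).** Suppose a class realizes all $2^v$ labelings of $v\ge1$ points by two fixed labels. Then $n_{\rm opt}(\varepsilon,\delta)\ge c(v+\log(1/\delta))/\varepsilon^2$ for $\varepsilon,\delta\le c_0$.

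**F4 (Sign patterns [15, 19]).** Let $J\ge k$. For $J$ affine functions $a_j$ on $\mathbb R^k$, the vector $(\mathbf 1\{a_j(\tau)>0\})_j$ takes at most $(eJ/k)^k$ values. For $J$ polynomials of degree at most two on $\mathbb R^k$, the sign vector in $\{-,0,+\}^J$ takes at most $(16eJ/k)^k$ values.

**F5 (Packing [20]).** Suppose a family of sets has VC dimension $v$, and its pairwise symmetric differences have probability at least $\alpha$. Then it has at most $e(v+1)(2e/\alpha)^v$ members.

## Appendix B: Proof of the Dimension-Factorized Bound

**Proof roadmap.** Lemma 1 covers the reachable patterns by a few centers. We then take a random subset of a shattered sample, realize it as the set of correct predictions of a wrapper, and split it according to whether the source label is changed from the center. Both parts are small, which contradicts the expected size $m/2$.

### B.1 Covering by few changed labels

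View $z\in[K_{\rm S}]^m$ as a map on $[m]$, and define the set of *changed labels*

$$\operatorname{Ch}(z,z')=\{k:z^{-1}(k)\ne z'^{-1}(k)\}.$$

**Lemma 1.** Let $\mathcal Z\subseteq[K_{\rm S}]^m$ be nonempty. Put $N=\max_\chi|\{\chi\circ z:z\in\mathcal Z\}|$ and $s=2\log_2(2N)$. There is a set $\mathcal C\subseteq\mathcal Z$ with $|\mathcal C|\le2N$ such that every $z\in\mathcal Z$ has some $w\in\mathcal C$ with $|\operatorname{Ch}(z,w)|\le s$.

*Proof.* Given $z$ and $z'$, form the graph on $[K_{\rm S}]$ with an edge $\{z_i,z_i'\}$ whenever $z_i\ne z_i'$. Its non-isolated vertices are exactly the changed labels. If there are $j$ of them, they form at most $j/2$ components. We have $\chi\circ z=\chi\circ z'$ exactly when $\chi$ is constant on each component. For a uniformly random coloring, this has probability at most $2^{-j/2}$.

Let $\mathcal C$ be a maximal subset of $\mathcal Z$ whose distinct members have more than $s$ changed labels. Maximality gives the covering property.

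Each coloring gives $\mathcal C$ at most $N$ images. By Cauchy–Schwarz, at least $|\mathcal C|^2/N$ ordered pairs then have equal images. The expected number of such pairs is at most $|\mathcal C|+|\mathcal C|^22^{-s/2}$. Hence

$$\frac{|\mathcal C|^2}{N}\le|\mathcal C|+\frac{|\mathcal C|^2}{2N},$$

which gives $|\mathcal C|\le2N$. ∎

### B.2 Proof of Proposition 1

We may assume $D_{\mathcal R}<\infty$. If $D_{\mathcal R}=0$, then $\mathcal R$ has only one member, because some coloring separates any two distinct labels. In that case $\operatorname{Gdim}(\mathcal F_{\rm MR})=D_{\mathcal H}$.

Now let $D_{\mathcal R}\ge1$, and suppose that $(x_i,y_i)_{i\le m}$ is graph-shattered with $m\ge\max\{1500D_{\mathcal R},50D_{\mathcal H}\}$. Apply Lemma 1 to $\mathcal Z=\{(r(x_i))_{i\le m}:r\in\mathcal R\}$. By F1, $\log_2N\le m\operatorname{Ent}(1/1500)<0.008m$. Since $m\ge1500$,

$$s=2+2\log_2N<0.018m.\tag{3}$$

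For each $\xi\in\{\pm1\}^m$, fix $z^\xi\in\mathcal Z$ and $h^\xi\in\mathcal H$ such that $h^\xi(z^\xi_i)=y_i$ exactly when $\xi_i=1$. Fix also $w^\xi\in\mathcal C$ such that $A^\xi=\operatorname{Ch}(z^\xi,w^\xi)$ has at most $s$ elements. Define

$$U^\xi=\{i:\xi_i=1,\ z_i^\xi\notin A^\xi\},\qquad V^\xi=\{i:\xi_i=1,\ z_i^\xi\in A^\xi\}.$$

For uniform $\xi$ we have $\mathbb E|U^\xi|+\mathbb E|V^\xi|=m/2$.

**Unchanged labels.** Labels outside $A^\xi$ have the same preimage under $z^\xi$ and $w^\xi$. So $z_i^\xi\notin A^\xi$ holds exactly when $w_i^\xi\notin A^\xi$, and then $z_i^\xi=w_i^\xi$. Therefore

$$U^\xi=\{i:h^\xi(w_i^\xi)=y_i\}\setminus\{i:w_i^\xi\in A^\xi\}.$$

There are at most $2N$ choices of $w^\xi$. Since $w^\xi$ is reachable, F1 leaves at most $\binom m{\le D_{\mathcal H}}$ choices for the first set. The second set is specified by at most $s$ of the at most $m$ labels occurring in $w^\xi$. So $U^\xi$ belongs to a fixed family $\mathcal U$ with

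$$|\mathcal U|\le2N\binom m{\le D_{\mathcal H}}\binom m{\le s}.$$

A fixed set $U$ lies in $\{i:\xi_i=1\}$ with probability $2^{-|U|}$. Hence $\mathbb E\,2^{|U^\xi|}\le\sum_{U\in\mathcal U}2^{|U|}2^{-|U|}=|\mathcal U|$. Jensen's inequality, F1 and (3) give

$$\mathbb E|U^\xi|\le\frac s2+m\operatorname{Ent}(0.02)+m\operatorname{Ent}(0.018)<(0.009+0.142+0.131)m.\tag{4}$$

**Changed labels.** Draw uniform maps $\varphi:[K_{\rm T}]\to\{\pm1\}$ and $\chi:[K_{\rm S}]\to\{\pm1\}$, independently of each other and of $\xi$. Put

$$S=\sum_{i=1}^m\xi_i\,\varphi(y_i)\,\chi(z_i^\xi).$$

First fix $\xi$, and let $E$ be the event that $\chi(k)=\varphi(h^\xi(k))$ for all $k\in A^\xi$. For every $\varphi$, this event has conditional probability $2^{-|A^\xi|}\ge2^{-s}$. So, given $E$, the map $\varphi$ is still uniform, and the values of $\chi$ outside $A^\xi$ are uniform and independent of $\varphi$. There are three cases for the $i$-th term of $S$, given $E$:

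- If $z_i^\xi\notin A^\xi$, the term has mean zero.
- If $z_i^\xi\in A^\xi$ and $\xi_i=1$, the term equals $\varphi(y_i)^2=1$.
- If $z_i^\xi\in A^\xi$ and $\xi_i=-1$, the term equals $-\varphi(y_i)\varphi(h^\xi(z_i^\xi))$. The two labels differ, so its mean is zero.

Thus $\mathbb E[S\mid E]=|V^\xi|$. For every $\lambda>0$, Jensen's inequality gives

$$\mathbb E_{\varphi,\chi}\,e^{\lambda S}\ge2^{-s}e^{\lambda|V^\xi|}.$$

Next fix $\varphi$ and $\chi$. The vector $\chi\circ z^\xi$ ranges over the set $\chi\circ\mathcal Z$, which has at most $N$ elements. Therefore

$$\mathbb E_\xi\,e^{\lambda S}\le\sum_{a\in\chi\circ\mathcal Z}\mathbb E_\xi\exp\Big(\lambda\sum_i\xi_i\varphi(y_i)a_i\Big)\le Ne^{\lambda^2m/2}.$$

Average the first bound over $\xi$ and the second over $(\varphi,\chi)$. Jensen's inequality and $N\le2^{s/2}$ yield

$$\lambda\,\mathbb E|V^\xi|\le\tfrac32s\ln2+\tfrac12\lambda^2m.$$

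Optimizing $\lambda$ and using (3), we obtain

$$\mathbb E|V^\xi|\le\sqrt{3sm\ln2}<0.194m.\tag{5}$$

Adding (4) and (5) gives $m/2<0.476m$, a contradiction. ∎

### B.3 Proof of Theorem 1

If $\operatorname{Gdim}(\mathcal F_{\rm MR})=0$, the class has one member and the estimation error is zero. Otherwise apply F2 to the loss class, whose VC dimension is bounded by Proposition 1. The estimation error of an $\eta$-approximate ERM is at most $\eta$ plus twice the uniform deviation, which proves (2). ∎

## Appendix C: Proofs for Additive Input Transformations

**Proof roadmap.** We identify each cell by a point that is determined by $k$ inputs, and then count cells on $k$ inputs for each type of source. We use the elementary inequality

$$a\log_2(em/a)\le m/4+3a\qquad(a,m>0),\tag{6}$$

which holds because $\max_{t>0}(\log_2(et)-t/4)<3$.

### C.1 Proof of Proposition 3

The label pattern is constant on each cell of the common refinement, so $\Pi_{\mathcal R}(m)\le\operatorname{Cell}(m)$.

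Fix $m\ge k$ inputs, and let $\Omega$ contain one point from each cell of their common refinement. For a cell $B$ of a single input, put $B'=\operatorname{conv}(B\cap\Omega)$. This set is compact and convex, and it lies in $B$.

Consider a nonempty refinement cell $B_1\cap\dots\cap B_m$. The set $\bigcap_iB_i'$ is compact and nonempty, so it has a lexicographically least point $\tau^*$. The set $W$ of points lexicographically smaller than $\tau^*$ is convex, and $W\cap\bigcap_iB_i'=\varnothing$. By Helly's theorem, some $k+1$ of these $m+1$ convex sets have empty intersection. One of them is $W$, because the others all contain $\tau^*$.

So there is $I\subseteq[m]$ with $|I|=k$ such that $\tau^*$ is the least point of $\bigcap_{i\in I}B_i'$. The data $(I,(B_i)_{i\in I})$ determine $\tau^*$, and $\tau^*$ determines the refinement cell. These data take at most $\binom mk\operatorname{Cell}(k)$ values, which proves the cell inequality.

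If $\chi\circ\mathcal R$ shatters $m\ge k$ points, then $2^m\le(em/k)^k\operatorname{Cell}(k)$. By (6), $3m/4\le3k+\log_2\operatorname{Cell}(k)$, which gives the bound on $D_{\mathcal R}$. ∎

### C.2 Proof of Theorem 2

Let $A_1$ be the first weight matrix of the score map. The prompt acts only through $A_1M\theta$, which lies in a subspace of dimension at most $\bar p$. Parametrize this subspace linearly by $\tau\in\mathbb R^{\bar p}$.

**ReLU sources.** For an input $x$, define a cell by prescribing the source label and which hidden preactivations are positive. Once the outcomes in earlier layers are fixed, the preactivations of the next layer are affine in $\tau$. The same holds for the scores once all hidden outcomes are fixed. By induction on the layers, each cell is defined by strict and weak affine inequalities. Hence Condition 1 holds with $k=\bar p$.

Take $\bar p$ inputs. For each fixed outcome of the earlier layers, layer $\ell$ makes $\bar pq_\ell$ affine tests. By F4, these have at most $(eq_\ell)^{\bar p}$ outcomes. The labels are then determined by the $\bar pK_{\rm S}^2$ tests of whether one score exceeds another. Therefore

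$$\operatorname{Cell}(\bar p)\le\Big(eK_{\rm S}^2\prod_\ell(eq_\ell)\Big)^{\bar p},$$

and Proposition 3 gives (a).

**Affine sources.** Define a cell by the source label alone. These cells are convex. The scores at input $i$ have the form $a_{ik}+w_k$, where the shift $w\in\mathbb R^{K_{\rm S}}$ depends on $\tau$ but not on $i$.

We claim that a reachable label vector is determined by its histogram. Suppose shifts $w,w'$ produce label vectors $z,z'$ with the same histogram. For each $i$,

$$a_{iz_i}+w_{z_i}\ge a_{iz_i'}+w_{z_i'},\qquad a_{iz_i'}+w'_{z_i'}\ge a_{iz_i}+w'_{z_i}.$$

The sum of all left sides equals the sum of all right sides, so each inequality is an equality. The tie-breaking rule then gives $z_i\le z_i'$ and $z_i'\le z_i$, which proves the claim. Hence

$$\operatorname{Cell}(\bar p)\le\binom{K_{\rm S}+\bar p-1}{\bar p}\le(2eK_{\rm S}/\bar p)^{\bar p},$$

and Proposition 3 gives (b). ∎

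### C.3 Proof of Proposition 4

Put $v=\bar p+K_{\rm S}K_{\rm T}$, and suppose $m\ge v$ labeled points are graph-shattered. Define cells by the hidden outcomes only. The cell inequality of Section C.1 uses only convexity, so the common refinement has at most $(em/\bar p)^{\bar p}\prod_\ell(eq_\ell)^{\bar p}$ cells.

On each cell the logits are affine in $\tau$. The set of correct predictions is therefore determined by the signs of $m(K_{\rm T}-1)$ polynomials of degree at most two in $(\tau,W)$. By F4,

$$2^m\le(em/\bar p)^{\bar p}\,(em/v)^v\,(16K_{\rm T})^v\prod_\ell(eq_\ell)^{\bar p}.$$

Applying (6) twice gives

$$m/2\le3\bar p+3v+v\log_2(16K_{\rm T})+\bar p\sum_\ell\log_2(eq_\ell).$$

This is the dimension bound. The ERM guarantee follows as in Section B.3. ∎

## Appendix D: Proofs of the Lower Bounds

**Proof roadmap.** By F3, it suffices to exhibit shattered sets. For Theorem 3 they come from Definition 1. For Theorem 4(a) we build separate sources for the deeper hidden layers, the first layer and the output layer, and keep the best one.

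### D.1 Proof of Theorem 3

Identify the two colors with two target labels, and let $\chi^*$ attain $D_{\mathcal R}$. If $D_{\mathcal R}=\infty$, the arguments below apply to arbitrarily large shattered sets.

**Parts (a) and (b).** Choose $r\in\mathcal R$ and a set $T\subseteq r(\mathcal X_{\rm T})$ of $k$ labels. Let $\mathcal H$ consist of the $2^k$ colorings that agree with $\chi^*$ outside $T$. Then $\mathcal H\circ r$ shatters $k$ points, and $|\mathcal H|=2^k$ gives $D_{\mathcal H}=k$. Since $\chi^*\in\mathcal H$, the class $\mathcal F_{\rm MR}$ shatters $\max\{D_{\mathcal R},k\}$ points. Fact F3 and Theorem 1 give (b).

The unrestricted head class contains this class for $k=t_{\mathcal R}$, and it has $D_{\mathcal H}\le t_{\mathcal R}$ by Remark 1. This gives (a).

**Part (c).** Let $\chi^*\circ\mathcal R$ shatter $m=D_{\mathcal R}\ge1$ points. For any $\chi$, put $\chi'=\chi\chi^*$, so that $\chi^*\circ r=(\chi\circ r)(\chi'\circ r)$. If both $\chi\circ\mathcal R$ and $\chi'\circ\mathcal R$ had VC dimension below $m/10$, then F1 would give $2^m\le2^{2m\operatorname{Ent}(0.1)}<2^m$. So one of $\chi,\chi'$ has the stated property. Since $\chi\mapsto\chi'$ is a bijection, at least half of all colorings have it. ∎

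### D.2 Tools for Theorem 4

**Normalization.** Each construction defines a source on $\mathbb R^{\bar p}$ with input $u=x+\theta$, and uses finitely many integer vectors $x$ and $\theta$. We first check that this suffices.

Choose $J\in\mathbb R^{p\times\bar p}$ with $MJ$ injective, a left inverse $\Lambda$ of $MJ$, and interior points $x_0\in\mathcal X_{\rm T}$ and $\theta_0\in\Theta$. For small $\lambda>0$, all the vectors $\tilde x=x_0+\lambda MJx$ and $\tilde\theta=\theta_0+\lambda J\theta$ are admissible. The affine map $\tilde u\mapsto\lambda^{-1}\Lambda(\tilde u-x_0-M\theta_0)$ sends $\tilde x+M\tilde\theta$ to $x+\theta$, and it can be absorbed into the first layer.

Unused coordinates and neurons are set to zero. One neuron per layer suffices to copy a nonnegative value.

**Readout.** Suppose that, on the inputs used, a nonnegative integer $F(u)$ is an affine function of the last hidden layer. Give one label of color $+1$ the score $F(u)$, one label of color $-1$ the score $1/2$, and all other labels the score $-1$. Then $\chi(f_{\rm S}(u))=+1$ exactly when $F(u)\ge1$.

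**Tables.** For $b\ge1$, put $Q(b)=(b+1)2^b$. Define $T_b:\{0,\dots,Q(b)-1\}\to\{0,1\}$ by

$$T_b((b+1)v)=0,\qquad T_b((b+1)v+j)=\operatorname{bit}_j(v)\qquad(0\le v<2^b,\ 1\le j\le b).$$

For $z\ge4$, let $\beta(z)$ be the largest $b$ with $Q(b)\le z$. Since $Q(b+1)\le2^{4b}$, we have $\beta(z)\ge\frac14\log_2z$.

Call $T$ a *$B$-bit table* if there are a finite set $\mathcal V$ of nonnegative integers and positive integer offsets $o_1,\dots,o_B$ such that

$$\{(T(v+o_j))_{j\le B}:v\in\mathcal V\}=\{0,1\}^B.$$

Thus $T_b$ is a $b$-bit table, with $\mathcal V=\{(b+1)v:0\le v<2^b\}$ and $o_j=j$.

**Lemma 2.** Let $T$ be a $B$-bit table and let $k\le\bar p$. Consider the vectors $u\in\mathbb Z^k$ in which one coordinate $u_i$ has the form $v+o_j$ with $v\in\mathcal V$, and all other coordinates are nonpositive. If on these vectors $\chi(f_{\rm S}(u))=+1$ exactly when $T(u_i)=1$, then $\operatorname{VCdim}(\chi\circ\mathcal R)\ge kB$.

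*Proof.* Let $x^{(i,j)}$ have $i$-th coordinate $o_j$ and all other coordinates $-\max\mathcal V$. Under $\theta\in\mathcal V^k$, this point has color $+1$ exactly when $T(\theta_i+o_j)=1$. The $\theta_i$ can be chosen independently, so the $kB$ points are shattered. ∎

### D.3 Proof of Theorem 4(a)

**Construction 1: layers $2,\dots,L$.** Let $L\ge2$. For $2\le\ell\le L$, put

$$b_\ell=\beta(q_\ell/2),\qquad Q_\ell=Q(b_\ell),\qquad P_\ell=\prod_{j>\ell}Q_j.$$

Since $q_\ell\ge8$, we have $b_\ell\ge\frac16\log_2q_\ell$. For an integer $t=\sum_\ell t_\ell P_\ell$ with digits $0\le t_\ell<Q_\ell$, define $T(t)=\sum_\ell T_{b_\ell}(t_\ell)$.

This is a table with $\sum_\ell b_\ell$ bits. To see this, let $\mathcal V$ consist of the integers with digits $(b_\ell+1)v_\ell$, where $0\le v_\ell<2^{b_\ell}$, and use the offsets $jP_\ell$ with $1\le j\le b_\ell$. Adding such an offset causes no carry. The $\ell$-th summand becomes $\operatorname{bit}_j(v_\ell)$, and the other summands remain zero.

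The first layer computes $\sigma(u_1),\dots,\sigma(u_{\bar p})$. On the inputs of Lemma 2, their sum $t$ is the selected coordinate. Inductively, suppose that

$$\rho_\ell=\sum_{j\ge\ell}t_jP_j\qquad\text{and}\qquad\alpha_\ell=\sum_{2\le j<\ell}T_{b_j}(t_j)$$

are affine functions of layer $\ell-1$. This holds for $\ell=2$. Layer $\ell$ copies these two values and, for $1\le a<Q_\ell$, uses two neurons to form

$$\sigma(\rho_\ell-aP_\ell+1)-\sigma(\rho_\ell-aP_\ell)=\mathbf 1\{t_\ell\ge a\}.$$

It uses $2Q_\ell\le q_\ell$ neurons in total. Every function of $t_\ell$ is an affine function of these indicators. So $\rho_{\ell+1}=\rho_\ell-t_\ell P_\ell$ and $\alpha_{\ell+1}=\alpha_\ell+T_{b_\ell}(t_\ell)$ are affine functions of layer $\ell$.

Read out $F=\alpha_{L+1}=T(t)$. Lemma 2 gives VC dimension at least $\frac16\bar p\sum_{\ell\ge2}\log_2q_\ell$.

**Construction 2: the first layer, when $q_1\ge\bar p^2$.** Here $q_1/\bar p\ge\max\{4,\sqrt{q_1}\}$. Put $b=\beta(q_1/\bar p)\ge\frac18\log_2q_1$. Since $T_b(0)=0$, some linear combination $\tilde T$ of the functions $\sigma(t-a)$, $0\le a\le Q(b)-2$, interpolates $T_b$. It vanishes for $t\le0$.

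The first layer can compute $F(u)=\sum_{i\le\bar p}\tilde T(u_i)$, because $\bar pQ(b)\le q_1$. Copy $F$ through the later layers and read it out. Lemma 2 gives VC dimension at least $\frac18\bar p\log_2q_1$.

**Construction 3: the first layer, when $q_1<\bar p^2$.** If $\bar p<12$, then $\bar p\log q_1$ is bounded, and reading out $F(u)=\sigma(u_1)$ shatters one point. Otherwise put $k=\lfloor\bar p/3\rfloor\ge4$. On integer inputs, $3k\le q_1$ neurons compute

$$F(u)=\sum_{i\le k}\big(\sigma(u_i+1)-2\sigma(u_i)+\sigma(u_i-1)\big)=\sum_{i\le k}\mathbf 1\{u_i=0\}.$$

Copy $F$ and read it out. For $a\in[2k]^k$, the prompt $\theta=-a$ gives color $+1$, within $[2k]^k$, exactly to the set

$$S_a=\{x\in[2k]^k:x_i=a_i\text{ for some }i\}.$$

Suppose $a$ and $a'$ differ in at least $k/2$ coordinates, and let $x$ be uniform on $[2k]^k$. Then

$$\Pr(x\notin S_{a'})=\Big(1-\frac1{2k}\Big)^k\ge\frac12,\qquad \Pr(x\in S_a\mid x\notin S_{a'})\ge1-\Big(1-\frac1{2k}\Big)^{k/2}>\frac15.$$

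So $S_a\triangle S_{a'}$ has probability at least $1/10$.

At most $2^k(2k)^{k/2}$ vectors differ from a given one in fewer than $k/2$ coordinates. Greedy selection therefore yields at least $(k/2)^{k/2}$ sets with this pairwise separation. By F5, their VC dimension $v\ge1$ satisfies $(k/2)^{k/2}\le e(v+1)(20e)^v$. Hence $v=\Omega(k\log k)=\Omega(\bar p\log q_1)$.

**Construction 4: the output layer, when $K_{\rm S}\ge8$.** Negating $\chi$ preserves the VC dimension, so assume that at least $K_{\rm S}/2$ labels have color $+1$. Put

$$b=\beta(K_{\rm S}/2)\ge\tfrac16\log_2K_{\rm S},\qquad k=\lfloor(\bar p-2)/2\rfloor\ge\bar p/5.$$

Group $2k+2$ coordinates into pairs, and use the prompts

$$\theta=(v_1,v_1^2,\dots,v_k,v_k^2,0,0),\qquad0\le v_i<2^b.$$

For $i\le k$ and $j\le b$, let $x^{(i,j)}$ equal $(0,0)$ on pair $i$, $(j,j^2)$ on the last pair, and $(-4^b,-4^b)$ on the other pairs. The first layer applies $\sigma$ to each coordinate. Summing the first $k$ pairs and keeping the last gives $(v_i,v_i^2,j,j^2)$, which the later layers copy.

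To each pair $(v,j')$ with $0\le v<2^b$ and $\operatorname{bit}_{j'}(v)=1$, assign its own label of color $+1$. This is possible because $b2^b\le K_{\rm S}/2$. Give that label the score

$$\tfrac12-(v_i-v)^2-(j-j')^2,$$

which is affine in the four copied values. Give one label of color $-1$ the score $0$, and all remaining labels the score $-1$.

A score is positive only when $(v,j')=(v_i,j)$. So $x^{(i,j)}$ has color $+1$ exactly when $\operatorname{bit}_j(v_i)=1$, and $kb\ge\frac1{30}\bar p\log_2K_{\rm S}$ points are shattered.

**Conclusion.** Up to constants, each of $\bar p\sum_{\ell\ge2}\log q_\ell$, $\bar p\log q_1$ and $\bar p\log K_{\rm S}$ is attained by one of these sources. When $K_{\rm S}<8$, the third quantity is smaller than the second and needs no construction. The largest of the three is at least a third of their sum. ∎

### D.4 Proof of Theorem 4(b)

If $K_{\rm S}<4$, the claimed bound is a constant, and a threshold on $u_1$ shatters one point.

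Otherwise put $k=\max\{1,\lfloor\bar p/4\rfloor\}\ge\bar p/7$. Then $K_{\rm S}/k\ge4$, and $b=\beta(K_{\rm S}/k)\ge\frac18\log_2(2K_{\rm S}/\bar p)$. For $i\le k$ and $1\le t<Q(b)$, create a label $(i,t)$ with score

$$2tu_i-t^2=u_i^2-(u_i-t)^2,$$

and color it $+1$ exactly when $T_b(t)=1$. Give the remaining labels the score $0$.

If $u_i\in\{1,\dots,Q(b)-1\}$ and the other coordinates are nonpositive, the unique maximizer is $(i,u_i)$. Lemma 2 gives $D_{\mathcal R}\ge kb$. ∎

### D.5 Proof of Corollary 1

The upper bounds follow from Theorem 1, Theorem 2(a) and Remark 1.

For the lower bounds, apply Theorem 4(a) to a nonconstant two-valued member of $\mathcal H$. This gives a source for which $\mathcal F_{\rm MR}$ shatters at least $c\,\bar p\log(K_{\rm S}q_1\cdots q_L)$ points.

A second source copies $t=\sigma(u_1)$ and gives label $k$ the score $2kt-k^2$. With $\theta=0$, it reaches every source label as $x_1$ ranges over $[K_{\rm S}]$. For this source, $\mathcal F_{\rm MR}$ shatters $\operatorname{VCdim}(\mathcal H)$ points in the binary case, and $K_{\rm S}$ points in the unrestricted case. Apply F3 to whichever source shatters more points. ∎
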